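# Thompson Sampling at the Junctions of a Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how often Thompson sampling with a Whittle–Matérn prior on a metric graph queries near a vertex. For every smoothness $\nu>0$, the query falls within distance $r$ of a vertex of degree $d$ with probability $r^{\theta_\nu(d)+o(1)}$. The exponent does not depend on the rest of the network, the correlation length, or the data. It is strictly increasing in $d$ and equals $1$ for $d=2$, so every Whittle–Matérn prior favors dead ends and avoids junctions. We compute it for all Markov priors and all $\nu\ge2$: it is $d/2$ for $\nu=\frac12$, $(3d-2)/4$ for $\nu=\frac32$, and $d-1$ for $\nu\ge2$. Monotonicity in $d$ follows from a dimension-free Gaussian inequality for nonsymmetric convex sets. We also treat the finite element kernel with $\nu=\frac32$, and give a finite-rank correction that assigns positive probability to every vertex when $\nu>1$.

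## 1 Introduction

This paper asks where Gaussian process Thompson sampling (GP-TS) looks for the optimum of a function on a network. Li, Sanz-Alonso and Yang [1] model networks as compact metric graphs, place a Whittle–Matérn prior on the objective, and prove regret bounds. In applications such as locating the worst congestion on a road network, junctions are natural candidates for the optimum. We therefore ask how likely a sample from the model is to peak at or near a junction.

Within distance $r$ of an interior point of an edge, the probability is $r^{1+o(1)}$. Near a vertex of degree $d$, we show that it is $r^{\theta_\nu(d)+o(1)}$, where

$$\theta_\nu(1)<\theta_\nu(2)=1<\theta_\nu(3)<\theta_\nu(4)<\cdots\qquad\text{for every }\nu>0.$$

The same exponent governs optimization over a mesh of width $h$. For the kernel with $\nu=\frac32$ used in the experiments of [1], a given node is selected with the following probability, up to a factor $h^{o(1)}$.

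| Dead end | Interior node | Three-way junction | Four-way junction |
|---|---|---|---|
| $h^{1/4}$ | $h$ | $h^{7/4}$ | $h^{5/2}$ |

For very smooth priors the explanation is simple. The Kirchhoff condition makes the outgoing slopes sum to zero, so a nearby maximum requires $d-1$ free slopes to be small. For $\nu<2$, all scales between $r$ and $1$ contribute, and for $\nu\le1$ there are no slopes at all. Most of our work concerns these cases.

### 1.1 Related Work

Whittle–Matérn fields on metric graphs were introduced in [2]. Their finite element approximation is studied in [3], and bridge representations and intrinsic versions in [4, 5]. To our knowledge, the law of their maximizer near a vertex has not been studied.

On Euclidean domains, over-exploration of the boundary is a known feature of Bayesian optimization [6, 7]. It is attributed to large posterior variance, and [8] reports that Thompson sampling largely escapes it. The effect found here concerns Thompson sampling itself, and its exponent is unchanged by any fixed set of noisy observations.

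The closest probabilistic work is by Molchan [9, 10], who used stationarity and the location of extrema to compute persistence exponents for fractional Brownian motion and its two-sided integral. We borrow that idea to identify $\theta_\nu(2)$. The values $\theta_{1/2}(1)=\frac12$ and $\theta_{3/2}(1)=\frac14$ correspond to Lévy's arcsine law and to the exponent of integrated Brownian motion [11]. Maximizers and persistence exponents of stationary processes on the line are treated in [12, 13]. These results do not cover a branch point, where the edges carry dependent and generally non-Markov processes.

Our Gaussian inequality combines the entropic Brascamp–Lieb inequality [14] with a centering argument of the type used by V. Milman and Pajor [15]. Recent inequalities for centered convex sets appear in [16]. Centering by permutation symmetry on a sum-zero subspace is also used in [17].

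### 1.2 Outline and Main Contributions

- Section 2 introduces the problem and a local model on a star. Theorem 2.5 establishes the existence, monotonicity and explicit values of the exponents.
- Section 3 treats the finite element kernel in Theorem 3.1 and the corrected kernel in Proposition 3.2.
- Section 4 gives conclusions and the limits of the results.
- Appendix A proves the Gaussian inequality, and Appendix B proves the lemmas of Section 2.

### 1.3 Notation

Constants $c,C>0$ may change from line to line, and $\lesssim,\asymp$ hide such constants. We write $n=\log(1/r)$, and $o(1)$ refers to $r\to0$ or $h\to0$. A bar denotes an average, as in $\bar g=d^{-1}\sum_jg_j$. We fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$.

## 2 The Location of the Maximum on Metric Graphs

### 2.1 Problem Statement

Let $\Gamma$ be a compact connected metric graph with vertex set $\mathcal V$. Let $\mathcal L=\kappa^2-\Delta_\Gamma$, $\kappa>0$, with Kirchhoff conditions: functions are continuous, and their outgoing derivatives sum to zero at each vertex. Denote the orthonormal eigenpairs by $(\lambda_i,\psi_i)$. For $\alpha>\frac14$ and $\tau>0$, the prior is

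$$u=\tau^{-1}\sum_{i\ge1}\lambda_i^{-\alpha}\xi_i\psi_i,\qquad \xi_i\overset{\text{i.i.d.}}\sim\mathcal N(0,1).$$

We call its covariance $k$ and its Cameron–Martin (CM) space $\mathcal H$, and we set

$$s=2\alpha,\qquad \nu=2\alpha-\tfrac12 .$$

Fix data $(x_i,y_i)_{i\le t}$, possibly with $t=0$. Let $\mu_t,k_t$ be the posterior mean and covariance with regularization $\lambda>0$. Given an inflation factor $\varsigma>0$, GP-TS draws $f\sim\mathcal{GP}(\mu_t,\varsigma^2k_t)$ and queries its maximizer. The law of $f/\varsigma$ has a density $\varrho(u)\propto\exp(-\sum_i(u(x_i)-y_i/\varsigma)^2/2\lambda)$ with respect to the prior. Hence

$$c\,e^{-C\|u\|_\infty^2}\le\varrho(u)\le C. \tag{2.1}$$

Fix $v\in\Gamma$ of degree $d$, regarding an interior point of an edge as a vertex of degree $2$. A mesh $Z_h$ is a finite set containing $\mathcal V$ and $v$, whose adjacent nodes are between $c_0h$ and $h$ apart for a fixed $c_0>0$. We study

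$$X=\operatorname*{arg\,max}_{\Gamma}f,\qquad X_h=\operatorname*{arg\,max}_{Z_h}f .$$

Both are almost surely unique, because $f(x)-f(y)$ has positive variance for $x\ne y$ [18, Lemma 2.6].

By changing units, we assume that $\tau=1$ and that all edges are longer than $4$. Write $|x|$ for the distance from $x$ to $v$, and $B_r=\{|x|\le r\}$. A function $g$ on $B_1$ is identified with its restrictions $g_1,\dots,g_d:[0,1]\to\mathbb R$ to the edges leaving $v$.

### 2.2 Gaussian Preliminaries

Besides Gaussian concentration and the Cameron–Martin and Feldman–Hájek theorems [19], we use four facts about a centered Gaussian measure $Q$ with CM space $H$.

- **(G1)** For Borel $A$ and $g\in H$, $\sqrt{-2\log Q(A+g)}\le\sqrt{-2\log Q(A)}+\|g\|_H$ [20].
- **(G2)** For closed convex $A$, the map $w\mapsto Q(A+w)$ is log-concave. If $A$ is symmetric, it is largest at $w=0$ [19].
- **(G3)** Let $A$ be closed and convex with $Q(A)>0$, let $W\sim Q$, and let $b=\mathbb E[W\mid W\in A]$. Then $\mathbb E[p(W-b)\mid W\in A]\le\mathbb Ep(W)$ whenever $p$ is the norm or the square of a measurable linear functional. This is Hargé's inequality [21], extended by finite-dimensional approximation.
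- **(G4)** For symmetric closed convex sets, $Q(A\cap A')\ge Q(A)Q(A')$ [22].

All lemmas in this section are proved in Appendix B. Hölder norms are taken edge by edge.

**Lemma 2.1.**

1. For $0<\beta<\nu$, the norm $\|u\|_{C^\beta}$ is finite with Gaussian tails, and $\mathcal H\subset C^\beta$.
2. If $\nu>1$, the slope vector $a=(u_j'(0))_{j\le d}$ is a nondegenerate Gaussian vector in $\{\sum_ja_j=0\}$. If $\nu=2$, then $\operatorname{Var}(u_j'(x)-a_j)\lesssim x^2\log(2/x)$ on $(0,1]$.
3. The map $(Jg)(x)=\chi(|x|)g(|x|)$ is bounded from the even functions in $H^s(\mathbb R)$ to $\mathcal H$. In particular, $\|\chi(2|\cdot|/r)\|_{\mathcal H}\lesssim r^{-\nu}$ for $r\le1$.

### 2.3 Local Model: A Gaussian Field on a Star

In this subsection $0<\nu<2$. For a spectral density $F\ge0$ and white noise $\mathcal W$ on $(0,\infty)$, define the even and odd processes

$$N^F(x)=\sqrt{\tfrac2\pi}\int_0^\infty(\cos x\omega-1)\sqrt{F(\omega)}\,\mathcal W(d\omega),\qquad D^F(x)=\sqrt{\tfrac2\pi}\int_0^\infty\sin (x\omega)\sqrt{F(\omega)}\,\mathcal W(d\omega).$$

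Let $N$ have density $\omega^{-2s}$, so that $N$ is self-similar with index $\nu$. Let $D,D_1,D_2,\dots$ have density $(1+\omega^2)^{-s}$. Take all these processes independent. The local model is

$$U_j=d^{-1/2}N+D_j-\bar D,\qquad j=1,\dots,d.$$

It takes values in the space $\mathcal X$ of continuous functions on $B_1$ that vanish at $v$. Put

$$\Pi u=(u-u(v))|_{B_1},\qquad A_r=\{g\in\mathcal X:g\le r^\nu\}.$$

**Lemma 2.2.** The laws of $\Pi u$ and $U$ are equivalent. Their CM space $\mathbb H$ consists of those $g\in\mathcal X$ for which $\bar g$ has an even extension in $H^s(\mathbb R)$ and each $g_j-\bar g$ has an odd extension in $H^s(\mathbb R)$. Replacing the density of the $D_j$ by $\omega^{-2}(1+\omega^2)^{1-s}$ also gives an equivalent law.

**Lemma 2.3.** There are finite numbers $0<\theta_\nu(1)<\theta_\nu(2)<\cdots$, with $\theta_\nu(d)\asymp d$, such that

$$q_d(r):=\mathbb P\big(N+\sqrt d\,(D_j-\bar D)\le r^\nu\text{ on }[0,1]\text{ for all }j\le d\big)=r^{\theta_\nu(d)+o(1)} .$$

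Equivalent measures can give different exponents to the same rare events. The next lemma rules this out for $A_r$.

**Lemma 2.4.** Every centered Gaussian measure $Q$ equivalent to the law of $U$ satisfies $Q(A_r)=r^{\theta_\nu(d)+o(1)}$. Moreover,

$$\mathbb E\big[\|u\|_{L^\infty(\Gamma)}\,\big|\,\Pi u\in A_r\big]=o(\sqrt n).$$

### 2.4 Vertex Exponents

**Theorem 2.5.** For each $\nu>0$ and $d\ge1$ there is a number $\theta_\nu(d)\in[0,\infty)$ with the following property. For every graph $\Gamma$, every point $v$ of degree $d$, all $\kappa,\tau,\lambda,\varsigma>0$, and all data,

$$\mathbb P(X\in B_r)=r^{\theta_\nu(d)+o(1)},\qquad \mathbb P(X_h=v)=h^{\theta_\nu(d)+o(1)} .$$

Furthermore:

1. $\theta_\nu$ is strictly increasing, $\theta_\nu(2)=1$, and $\theta_\nu(d)\asymp d$ for $d\ge2$. Also, $\theta_\nu(1)>0$ if and only if $\nu<2$.
2. The following values cover all kernels with $2\alpha\in\mathbb N$:
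$$\theta_{1/2}(d)=\frac d2,\qquad\theta_{3/2}(d)=\frac{3d-2}4,\qquad\theta_\nu(d)=d-1\quad(\nu\ge2).$$
3. If $\nu>2$, the two probabilities have exact orders $r^{d-1}$ and $h^{d-1}$. In that case $\mathbb P(X=v)>0$ if and only if $d=1$.

*Proof.* By (2.1), upper bounds for the prior transfer to $f$. A lower bound transfers with a loss $r^{o(1)}$ if $\|u\|_\infty=o(\sqrt n)$ on the event used, and with a constant loss if $\|u\|_\infty$ is bounded there. We therefore work with $u$.

Let $\beta<\nu$ with $0<\beta\le2$. If the maximizer of $u$ over $\Gamma$ lies in $B_r$, or its maximizer over $Z_r$ is $v$, then

$$\max_\Gamma u-u(v)\le Cr^\beta\|u\|_{C^\beta}. \tag{2.2}$$

In the second case, this is the error bound for piecewise linear interpolation. In the first, let the maximum be $u_j(x)$ with $x\le r$. Since $u_j(2x)\le u_j(x)$, the left side is at most the second difference $2u_j(x)-u_j(2x)-u_j(0)$.

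**Step 1: $\nu<2$.** Write $\theta=\theta_\nu(d)$ for the number in Lemma 2.3. Outside an event of probability $Ce^{-cn^2}$, the right side of (2.2) is at most $nr^\beta$. By Lemmas 2.2 and 2.4,

$$\mathbb P\big(\max_\Gamma u-u(v)\le nr^\beta\big)\le r^{\theta\beta/\nu+o(1)}. \tag{2.3}$$

Letting $\beta\uparrow\nu$ gives both upper bounds.

By Lemma 2.4 and Markov's inequality, there is $1\le\ell_r=o(\sqrt n)$ such that $G_r=\{\Pi u\in A_r,\ \|u\|_\infty\le\ell_r\}$ has probability $r^{\theta+o(1)}$. The function

$$g(x)=2r^\nu\chi(2|x|/r)+2\ell_r\,\chi(2|x|)$$

has $\mathcal H$-norm $o(\sqrt n)$. Considering $r\le|x|\le1$ and $|x|\ge1$ separately shows that $G_r+g$ is contained in

$$S_r=\big\{u(x)\le u(v)-r^\nu\text{ for all }|x|\ge r,\ \ \|u\|_\infty\le5\ell_r\big\}.$$

By (G1),

$$\mathbb P(S_r)\ge r^{\theta+o(1)}. \tag{2.4}$$

On $S_r$ the maximizer lies in $B_r$, and on $S_{c_0h}$ the mesh maximizer is $v$. This gives both lower bounds.

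On a circle, the maximizer of $u$ is uniformly distributed. Hence $\theta_\nu(2)=1$. Lemma 2.3 gives the rest of part 1 for $\nu<2$.

**Step 2: $\nu=\frac12$ and $\nu=\frac32$.** By Lemma 2.4, we may use the modified model in the last sentence of Lemma 2.2. Two covariance computations are needed. First, $N^F$ and $D^F$ are standard Brownian motions on $[0,\infty)$ when $F=\omega^{-2}$. Second, if $V_0,\dots,V_d$ are i.i.d. centered Gaussian processes and $\bar V$ averages $V_1,\dots,V_d$, then the processes $d^{-1/2}V_0+V_j-\bar V$, $1\le j\le d$, are i.i.d. copies of $V_0$.

For $\nu=\frac12$, the model is therefore $d$ independent Brownian motions. The reflection principle gives $\theta_{1/2}(d)=d/2$.

For $\nu=\frac32$, $N$ is an integrated Brownian motion. The derivative of the modified $D_j$ has covariance $\frac12(e^{-|x-y|}+e^{-x-y})$. It is an Ornstein–Uhlenbeck process with a standard normal initial value. By Girsanov's theorem, its law on $[0,1]$ is equivalent to that of a Brownian motion with the same initial law. The model is thus equivalent to

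$$a_jx+I_j(x),\qquad j\le d,$$

where the $I_j$ are independent integrated Brownian motions and $a$ is an independent standard Gaussian vector in $\{\sum_ja_j=0\}$.

Let $\pi_r(b)=\mathbb P(bx+I_1(x)\le r^{3/2}\text{ on }[0,1])$ and $\vartheta=\theta_{3/2}(1)$. Then $\pi_r(0)=q_1(r)=r^{\vartheta+o(1)}$.

Since $\pi_r$ is log-concave and $\sum_ja_j=0$, we have $\prod_j\pi_r(a_j)\le\pi_r(0)^d$. Outside an event of probability $Ce^{-cn^2}$, the constraints at $x=r$ force $\max_ja_j\le nr^{1/2}$, and hence $|a|\lesssim nr^{1/2}$. So $A_r$ has probability at most $r^{(d-1)/2+d\vartheta+o(1)}$.

Conversely, $g(x)=r^{1/2}\int_0^x\min(y/r,1)\,dy$ has CM norm $\|g''\|_2=1$ for $I_1$, and $g(x)\ge r^{1/2}x-r^{3/2}/2$. Shifting the event $\{I_1\le r^{3/2}/2\}$ by $-g$ gives $\pi_r(r^{1/2})\ge r^{\vartheta+o(1)}$. Restricting to $|a|\le r^{1/2}$ gives the matching lower bound. Therefore

$$\theta_{3/2}(d)=\frac{d-1}2+d\vartheta .$$

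Since $\theta_{3/2}(2)=1$, we get $\vartheta=\frac14$, in agreement with [11]. The stated formula follows.

**Step 3: $\nu\ge2$.** Gaussian regression on the slopes gives $u=\tilde u+\sum_ja_j\zeta_j$, with deterministic $\zeta_j\in\mathcal H$. The field $\tilde u$ is independent of $a$ and has zero slopes at $v$. Its CM space $\mathcal H_0$ consists of the elements of $\mathcal H$ with zero slopes at $v$.

Take $\beta>1$ in (2.2). Taylor expansion at distance $r$ gives $a_j\le Cr^{\beta-1}\|u\|_{C^\beta}$ for all $j$. The slopes sum to zero, so for small $r$ this implies $|a|\le Cr^{\beta-1}\|\tilde u\|_{C^\beta}$. By independence, that event has probability $O(r^{(\beta-1)(d-1)})$. The upper bounds follow with $\beta=2$ if $\nu>2$, and with $\beta\uparrow2$ if $\nu=2$.

For the lower bounds, let $w(x)=x^2$ if $\nu>2$, and $w(x)=x^2\log^{3/4}(2/x)$ if $\nu=2$. For large $M$, the event

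$$G=\big\{\|\tilde u\|_\infty\le M,\ \ \tilde u(x)-\tilde u(v)\le Mw(|x|)\text{ on }B_1\big\}$$

has probability at least $\frac12$. For $\nu>2$ this follows from $\tilde u\in C^2$. For $\nu=2$, regression decreases variance, so Lemma 2.1 gives $\operatorname{Var}\tilde u_j'(y)\lesssim y^2\log(2/y)$. Thus

$$T_j=\int_0^1\Big(\frac{\tilde u_j'(y)}{y\log^{3/4}(2/y)}\Big)^8\frac{dy}y$$

has finite mean, and Hölder's inequality gives $\int_0^x|\tilde u_j'|\lesssim T_j^{1/8}w(x)$.

On $G\cap\{|a|\le r\}$, there is a constant $M'$ such that $\|u\|_\infty\le M'$ and $u(x)-u(v)\le M'w(|x|)$ for $r\le|x|\le1$. Set $g_r(x)=\chi(x)x^2$ if $\nu>2$. If $\nu=2$, set

$$g_r(x)=C\int_1^{2/r}(1-\cos x\omega)\,\omega^{-3}\log^{-1/4}(2\omega)\,d\omega .$$

In both cases $g_r$ is even, nonnegative, uniformly bounded, and zero at $0$. Also $g_r\ge w$ on $[r,1]$; for $\nu=2$, restrict the integral to $[1,2/x]$ and take $C$ large. Finally, $\|Jg_r\|_{\mathcal H}$ is bounded if $\nu>2$, while for $\nu=2$,

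$$\|Jg_r\|_{\mathcal H}^2\lesssim1+\int_1^{2/r}\omega^{-1}\log^{-1/2}(2\omega)\,d\omega\lesssim\sqrt n .$$

Let $g=3M'\chi(2|\cdot|)-2M'Jg_r\in\mathcal H_0$. On the event $\{\tilde u\in G+g,\ |a|\le r\}$, the field $u$ is bounded by a constant and satisfies $u(x)<u(v)$ for all $|x|\ge r$. By (G1) and independence, this event has probability at least $cr^{d-1}$ if $\nu>2$, and at least $r^{d-1+o(1)}$ if $\nu=2$. This proves the lower bounds. The statement about $\mathbb P(X=v)$ follows by letting $r\to0$. ∎

**Remark 2.6.** Suppose that the objective is drawn from the prior, the noise is $\mathcal N(0,\lambda)$, and $\varsigma=1$. Each GP-TS query then has the same marginal law as the maximizer of $u$ [23]. The expected number of queries in $B_r$ during $T$ rounds is therefore $Tr^{\theta_\nu(d)+o(1)}$, with the $o(1)$ independent of $T$.

## 3 Finite Element and Corrected Kernels

### 3.1 Selection Probabilities with Finite Elements

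The experiments in [1] take $\alpha=1$ and discretize the kernel as well as the search space. Let $V_h$ be the continuous piecewise linear functions on $Z_h$. Let $(\lambda_{h,i},\psi_{h,i})$ be the $L^2$-orthonormal eigenpairs on $V_h$ of the form

$$\mathcal B(g,w)=\kappa^2\langle g,w\rangle+\langle g',w'\rangle .$$

The finite element kernel is $k_h=\tau^{-2}\sum_i\lambda_{h,i}^{-2}\,\psi_{h,i}\otimes\psi_{h,i}$.

**Theorem 3.1.** Let $\alpha=1$, and fix the data, $\lambda$ and $\varsigma$. GP-TS over $Z_h$ with kernel $k_h$ selects a given point $v$ of degree $d$ with probability $h^{(3d-2)/4+o(1)}$.

*Proof.* Let $R_h$ be the $\mathcal B$-orthogonal projection onto $V_h$, and put $u_h=R_hu$. Then

$$\langle u_h,\psi_{h,l}\rangle=\lambda_{h,l}^{-1}\mathcal B(u,\psi_{h,l})=\lambda_{h,l}^{-1}\sum_i\xi_i\langle\psi_i,\psi_{h,l}\rangle,$$

so $u_h$ has covariance $k_h$.

Let $I_h$ denote nodal interpolation, and let $g\in\mathcal H$. The derivative of $g-I_hg$ has mean zero on each element. Hence $e=R_hg-I_hg$ satisfies $\mathcal B(e,e)=\kappa^2\langle g-I_hg,e\rangle$, and

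$$\|e\|_\infty\lesssim\mathcal B(e,e)^{1/2}\lesssim\|g-I_hg\|_2\lesssim h^2\|g\|_{\mathcal H}.$$

The standard deviation of a linear functional of $u$ is its norm on $\mathcal H$. Thus $u_h(z)-u(z)$ has standard deviation $O(h^2)$, uniformly over $z\in Z_h$. By a union bound, $\max_{Z_h}|u_h-u|\le h^{7/4}$ outside an event whose probability is smaller than every power of $h$.

Off that event, if $v$ maximizes $u_h$, then $\max_\Gamma u-u(v)\le Ch^\beta\|u\|_{C^\beta}+2h^{7/4}$ for $\beta<\frac32$. So (2.3) gives the upper bound. The margin in $S_{c_0h}$ is $(c_0h)^{3/2}\gg h^{7/4}$, so (2.4) gives the lower bound.

Finally, $\|u_h\|_\infty\le\|u\|_\infty+1$ off the exceptional event. The posterior normalizing constants are therefore bounded below, and (2.1) holds for $u_h$ uniformly in small $h$. Both bounds transfer to the posterior. ∎

### 3.2 Restoring the Junctions

If an optimum at a junction is plausible, one extra Gaussian variable per vertex lets the prior express it. Fix $\sigma>0$, and fix $\rho>0$ smaller than half the shortest edge length. Define

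$$\phi_w(x)=\big(1-\operatorname{dist}(x,w)/\rho\big)_+,\qquad \tilde k=k+\sigma^2\sum_{w\in\mathcal V}\phi_w\otimes\phi_w .$$

Let $\gamma_T(k)$ denote the maximum of $\frac12\log\det(I+\lambda^{-1}K)$ over Gram matrices $K$ of $T$ points.

**Proposition 3.2.** Let $\nu>1$ and fix the data. GP-TS with kernel $\tilde k$ selects each vertex with probability bounded away from zero, over $\Gamma$ and uniformly over meshes. Moreover, $\|g\|_{\mathcal H_{\tilde k}}\le\|g\|_{\mathcal H}$ for $g\in\mathcal H$, and

$$\gamma_T(\tilde k)\le\gamma_T(k)+\tfrac12|\mathcal V|\log(1+\sigma^2T/\lambda).$$

*Proof.* A prior sample is $u+\sigma\sum_w\eta_w\phi_w$, with independent standard normal $\eta_w$. Condition on everything except $\eta_v$. The remaining sum is bounded and Lipschitz, so $v$ is the strict maximizer once $\eta_v$ is large. This event has positive probability under the prior, and hence under the equivalent posterior. It does not depend on the mesh.

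The norm inequality holds for any sum of kernels. The added Gram matrix has rank at most $|\mathcal V|$ and trace at most $\sigma^2T$. The last claim follows from $\det(I+K_1+K_2)\le\det(I+K_1)\det(I+K_2)$ for positive semidefinite $K_1,K_2$. ∎

## 4 Conclusions

Kirchhoff conditions carry a strong prior belief about where the optimum lies. At every smoothness, dead ends attract the maximizer and junctions repel it, with an exponent that grows linearly in the degree. For differentiable priors, a finite-rank correction gives every vertex positive probability at a logarithmic cost in information gain.

Our results describe query locations and are not regret lower bounds, so they are consistent with [1]. We have not found a closed form for $\theta_\nu(d)$ when $d\ne2$ and $\nu\in(0,2)\setminus\{\frac12,\frac32\}$. We also leave open the subpolynomial factors for $\nu\le2$ and the finite element kernels with $\alpha\ne1$.

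## Appendix A. A Gaussian Inequality Comparing Degrees

The comparison between degrees uses no property of Matérn kernels, so we state it abstractly. Let $G,G_1,G_2,\dots$ be i.i.d. centered Gaussian vectors in a finite-dimensional space $E$. For closed convex $L\subset E$, define

$$p_d(L)=\mathbb P\big(\sqrt d\,(G_j-\bar G)\in L\text{ for all }j\le d\big),\qquad \bar G=\frac1d\sum_{j\le d}G_j .$$

**Theorem A.1.** For every $d\ge1$,

$$p_{d+1}(L)\le p_d(L)\,\mathbb P\big(G\in L\cap(-dL)\big),\qquad p_{d+1}(L)\le p_2\big(\sqrt{2/d}\,L\big)^{d/2}.$$

*Proof.* Replacing $L$ by a linear preimage, assume that $G$ has the standard Gaussian law $\gamma$. Assume also that $p_{d+1}(L)>0$. Let $\gamma_m$ be the standard Gaussian measure on $E_m=\{y\in E^m:\sum_jy_j=0\}$, which is the law of $(G_j-\bar G)_{j\le m}$.

Let $\mu$ be $\gamma_{d+1}$ conditioned on $\sqrt{d+1}\,y_j\in L$ for all $j$. Its relative entropy is $\mathrm{KL}(\mu\|\gamma_{d+1})=-\log p_{d+1}(L)$. The maps $P_jy=\sqrt{(d+1)/d}\;y_j$ from $E_{d+1}$ to $E$ satisfy

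$$P_jP_j^*=I,\qquad\sum_{j\le d+1}\tfrac d{d+1}P_j^*P_j=I .$$

Under these conditions, the entropic Brascamp–Lieb inequality [14] states that

$$\sum_{j\le d+1}\tfrac d{d+1}\mathrm{KL}(P_j\mu\|\gamma)\le\mathrm{KL}(\mu\|\gamma_{d+1}).$$

By exchangeability, the image measures $P_j\mu$ all equal one measure $\eta$. Thus

$$d\,\mathrm{KL}(\eta\|\gamma)\le-\log p_{d+1}(L). \tag{A.1}$$

Since $\sum_jy_j=0$, the measure $\eta$ is centered. Since $-y_1=y_2+\dots+y_{d+1}$ and $L$ is convex, $Y\sim\eta$ satisfies $\sqrt d\,Y\in L':=L\cap(-dL)$.

Now let $Y_1,\dots,Y_m$ be independent with law $\eta$. Set $T=\sqrt m\,\bar Y$ and $W=(Y_j-\bar Y)_{j\le m}$. The map $(Y_j)\mapsto(T,W)$ is an isometry onto $E\times E_m$, so the chain rule gives

$$m\,\mathrm{KL}(\eta\|\gamma)=\mathrm{KL}(\operatorname{Law}T\|\gamma)+\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(W\mid T)\,\|\,\gamma_m\big).$$

Given $T$, each $\sqrt m\,W_j$ lies in $\sqrt{m/d}\,L-T$. A probability measure carried by a set $A$ has relative entropy at least $-\log\gamma_m(A)$. So the last term is at least $-\mathbb E\log p_m(\sqrt{m/d}\,L-T)$. By (G2), Jensen's inequality and $\mathbb ET=0$,

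$$m\,\mathrm{KL}(\eta\|\gamma)\ge\mathrm{KL}(\operatorname{Law}T\|\gamma)-\log p_m\big(\sqrt{m/d}\,L\big). \tag{A.2}$$

For $m=d$, the vector $T$ is an average of points of $L'$, so $\mathrm{KL}(\operatorname{Law}T\|\gamma)\ge-\log\gamma(L')$. Combining (A.1) and (A.2) gives the first inequality. Taking $m=2$ and discarding $\mathrm{KL}(\operatorname{Law}T\|\gamma)$ gives the second. ∎

## Appendix B. Proofs of Technical Lemmas

### Proof of Lemma 2.1

Weyl's law gives $\lambda_i\asymp i^2$ [3]. On each edge, $\psi_i$ is a sinusoid with uniformly bounded amplitude [1, Lemma 2.3 and its proof]. Hence $\|\psi_i^{(l)}\|_\infty\lesssim i^l$. For integers $0\le l<\nu$ and $x,y$ on one edge,

$$\mathbb E|u^{(l)}(x)-u^{(l)}(y)|^2\lesssim\sum_ii^{2l-2\nu-1}\min(1,i|x-y|)^2 .$$

Kolmogorov's criterion and Fernique's theorem give part 1; the CM space lies in every linear space of full measure. The same display gives the variance bound in part 2.

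The slopes of each $\psi_i$ sum to zero. Conversely, every sum-zero vector is the slope vector of an element of $\mathcal H$: take a function that is linear on each edge near $v$ and cut it off smoothly. This proves nondegeneracy.

For each integer $l\ge0$, $J$ maps even functions in $H^{2l}(\mathbb R)$ boundedly into the domain of $\mathcal L^l$, because their odd derivatives vanish at $0$. Interpolation gives part 3, and the last estimate follows by scaling. ∎

### Proof of Lemma 2.2

We repeatedly use the following consequence of the Cameron–Martin theorem. Adding to a Gaussian field an independent field whose paths lie in its CM space produces an equivalent law.

On the infinite star with $d$ edges, the Kirchhoff Laplacian acts as the Neumann Laplacian on $\bar g$ and as the Dirichlet Laplacian on $g_j-\bar g$. The field with covariance $F(\sqrt{-\Delta})$ therefore has increments from $v$ given by

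$$d^{-1/2}N^F+D_j^F-\bar D^F .$$

Put $F_1=(1+\omega^2)^{-s}$. If $F\asymp F_1$, the CM space of these increments on $B_1$ is $\mathbb H$.

Call $F$ *admissible* if $F\asymp F_1$ and $|F-F_1|\lesssim(1+\omega^2)^{-s-1}$. On a given space, either $\Gamma$ or the star, admissible densities $F,F'$ give equivalent increment laws on $B_1$. Indeed, we pass from either one to $\max(F,F')$ by adding an independent field with density $O((1+\omega^2)^{-s-1})$. On $\Gamma$, that field lies in $\mathcal H$ because $\sum_i\lambda_i^{-1}<\infty$. On the star, it is built from even and odd parts of stationary processes with paths in $H^s_{\rm loc}$.

Let $F=(\kappa^2+\omega^2)^{-s}$ and $F_0=F*\varphi$. Here $\varphi$ is an even Schwartz probability density whose Fourier transform is supported in $[-1,1]$. Since $|F''|\lesssim(1+\omega^2)^{-s-1}$, Taylor's formula shows that $F_0$, like $F$, is admissible.

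The operator $F_0(\sqrt{-\Delta})$ is an integral of the wave operators $\cos(z\sqrt{-\Delta})$ over $|z|\le1$. Waves travel at speed at most one [24], and $B_2$ is a star. Hence the kernels of this operator on $\Gamma$ and on the infinite star agree on $B_1\times B_1$. It follows that $\Pi u$ is equivalent to the star increments with density $F_1$.

To obtain $U$, add to $N^{F_1}$ an independent even process with density $\omega^{-2s}-F_1$. Its frequencies above $1$ give paths in $H^s_{\rm loc}$, as before. Its frequencies below $1$ give smooth paths, because $\int_0^1\omega^{4-2s}d\omega<\infty$ for $\nu<2$. The modified model is obtained in the same way, by adding odd processes with density $\omega^{-2}F_1$. ∎

### Proof of Lemma 2.3

Write $\mathcal M(N,D)=N+\sqrt d\max_j(D_j-\bar D)$ and $\Lambda(z)=-\log q_d(e^{-z})$. The function $\Lambda$ is nondecreasing. For $x_l=2^{-l}$ and a function $g$, put

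$$Y_l(g)=x_l^{-\nu}g(x_l),\qquad \delta_l(g)=x_l^{-\nu}\sup_{0\le y\le1}|g(x_ly)-yg(x_l)| .$$

In Steps 1 and 3, $r=2^{-m}$, and unsubscripted constants depend only on $\nu$.

**Step 1: a polynomial lower bound.** Let $V$ be $N$ or $D$. Consider the process $y\mapsto x_l^{-\nu}(V(x_ly)-yV(x_l))$ on $[0,1]$. By the spectral representation, its increments over distance $\epsilon$ have variance at most

$$C\epsilon^2\int_0^1\omega^{4-2s}d\omega+C\int_1^\infty\min(1,\epsilon\omega)^2\omega^{-2s}d\omega\lesssim\epsilon^\nu,$$

uniformly in $l$. Dudley's bound gives $\sup_l\mathbb E\delta_l(V)<\infty$. By (G4), for large $M$ the set

$$\mathcal C=\{|Y_0|\le M,\ \delta_l\le M\text{ for }0\le l\le m\}$$

has probability at least $2^{-m-2}$.

Since $|Y_{l+1}-2^{\nu-1}Y_l|\le2^\nu\delta_l$, the vector $(\lfloor Y_l\rfloor)_{l\le m}$ takes at most $C^{m+1}$ values on $\mathcal C$. Two functions in $\mathcal C$ with the same vector differ by an element of

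$$\mathcal K=\{g:|g(x)|\le M'\max(x,r)^\nu\text{ on }[0,1]\},\qquad M'=4(2M+1).$$

Thus $C^{m+1}$ translates of $\mathcal K$ cover $\mathcal C$, and (G2) gives $\mathbb P(V\in\mathcal K)\ge e^{-Cm}$. By independence, with probability at least $e^{-Cdm}$,

$$\mathcal M(N,D)(x)\le3\sqrt d\,M'\max(x,r)^\nu\quad\text{on }[0,1].$$

The function $g(x)=C\int_1^{2/r}(1-\cos x\omega)\omega^{-\nu-1}d\omega$ is nonnegative and has squared CM norm $O(m)$ for $N$. For large $C$ it is at least $x^\nu$ on $[r,1]$, as one sees by integrating over $[1/x,2/x]$. Shifting $N$ by $-3\sqrt dM'g$ and applying (G1) gives $\mathbb P(\mathcal M(N,D)\le3\sqrt dM'r^\nu)\ge e^{-Cdm}$. Therefore

$$\Lambda(z)\le Cdz+C_d. \tag{B.1}$$

**Step 2: existence of the exponent.** Fix $d$. For large $n_1,n_2$, put

$$z=n_1+n_2,\qquad K=e^{n_1}z^{2/\nu},\qquad K'=Kz^{1/(2-\nu)},\qquad r=e^{-n_2}/K' .$$

Split $N=N^-+N^+$ into frequencies below and above $K$. Split $D_j=D_j^-+D_j^+$ into independent parts, where $D_j^+$ has density $(K'^2+\omega^2)^{-s}$. Define

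$$\Omega^+=\{|N^+|,|D^+_j|\le zK^{-\nu}\text{ on }[0,1],\ j\le d\},\qquad\Omega^-=\{|N^-(x)|\le zK^{2-\nu}x^2\text{ on }[0,1/K]\}.$$

The rescaled processes $K^\nu N^+(\cdot/K)$ and $K'^\nu D_j^+(\cdot/K')$ are built from even and odd parts of fixed continuous stationary processes. The process $K^\nu N^-(\cdot/K)$ has a fixed law and is smooth, even, and zero at $0$. By Gaussian concentration and a union bound over unit intervals, each event fails with probability at most $CK'e^{-cz^2}$.

Consider the events, both on $[0,1]$,

$$\mathcal A=\{\mathcal M(N,D)\le r^\nu\},\qquad\mathcal A^-=\{\mathcal M(N^-,D^-)\le4\sqrt d\,zK^{-\nu}\}.$$

We have $\mathcal A\cap\Omega^+\subset\mathcal A^-$. On $\mathcal A^-\cap\Omega^+$, we have $\mathcal M(N,D)\le7\sqrt d\,zK^{-\nu}\le e^{-\nu n_1}$. Since $\mathcal A^-$ and $\Omega^+$ are independent, $\mathbb P(\mathcal A^-)\le2q_d(e^{-n_1})$.

Now condition on $(N^-,D^-)$. By (G2), the conditional probability of $\mathcal A$ is a log-concave function of $(D_1^-,\dots,D_d^-)$, and it is invariant under permutations. It does not decrease when every $D_j^-$ is replaced by $\bar D^-$, which removes $D^-$ from $\mathcal M$. On $\Omega^-$, it is therefore at most

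$$\begin{aligned}
&\mathbb P\big(\mathcal M(N^+,D^+)\le r^\nu+zK^{2-\nu}x^2\text{ on }[0,1/K']\big)\\
&\quad\le2\,\mathbb P\big(\mathcal M(N,D^+)\le r^\nu+2zK^{2-\nu}x^2\text{ on }[0,1/K']\big)\\
&\quad=2\,\mathbb P\big(\mathcal M(N,D)\le e^{-\nu n_2}+2x^2\text{ on }[0,1]\big)\le e^{C\sqrt z}q_d(e^{-n_2}).
\end{aligned}$$

The first inequality adds an independent copy of $N^-$, and the equality is scaling. The last inequality uses (G1) and (B.1), since $x^2$ belongs to the CM space of $N|_{[0,1]}$.

We have shown that $q_d(r)\le e^{C\sqrt z}q_d(e^{-n_1})q_d(e^{-n_2})+CK'e^{-cz^2}$. The last term is negligible by (B.1). Since $\log(1/r)\le z+\sqrt z$,

$$\Lambda(z+\sqrt z)\ge\Lambda(n_1)+\Lambda(n_2)-C_1\sqrt z. \tag{B.2}$$

Set $\tilde\Lambda(y)=\Lambda(y-4\sqrt y)-4C_1\sqrt y$. If $y\le y'\le2y$, then $4(\sqrt y+\sqrt{y'})\ge5\sqrt{y+y'}$. Hence (B.2) and monotonicity give $\tilde\Lambda(y+y')\ge\tilde\Lambda(y)+\tilde\Lambda(y')$ for large $y$. By induction, splitting integers into nearly equal halves, $\tilde\Lambda(ly)\ge l\tilde\Lambda(y)$ for all $l\ge1$.

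It follows that $\liminf_{z\to\infty}\Lambda(z)/z\ge\tilde\Lambda(y)/y$ for all large $y$. Taking the upper limit in $y$ shows that $\theta_\nu(d)=\lim\Lambda(z)/z$ exists. By (B.1), $\theta_\nu(d)\le Cd$.

**Step 3: dependence on the degree.** The sequence $Y_l(N)$ is stationary. Choose $\beta\in(\nu,\min(2,2\nu))$. Since $1-\cos y\le2|y|^\beta$,

$$0\le\operatorname{Cov}(Y_0(N),Y_l(N))\lesssim2^{-l(\beta-\nu)}\int_0^\infty\min(1,\omega^2)\,\omega^{\beta-2\nu-1}d\omega\lesssim2^{-l(\beta-\nu)}.$$

The covariance matrices of $(Y_l(N))_{1\le l\le m}$ therefore have bounded operator norm.

On the event $\{N\le r^\nu\}$, we have $\sum_{l=1}^mY_l(N)_+\le C$. This sum has mean $cm$ and is a $C\sqrt m$-Lipschitz function of a standard Gaussian vector. Concentration gives $q_1(r)\le e^{-cm}$ for large $m$, so $\theta_\nu(1)>0$.

Next, $\sum_{l=1}^mY_l(N)^2$ is dominated by a constant multiple of a chi-squared variable with $m$ degrees of freedom. So there is $R_0\ge1$ such that, for $R\ge R_0$, this sum is at most $Rm$ outside an event of probability $e^{-cRm}$. Off that event, $g=r^\nu-N$ satisfies $|Y_l(g)|\le3\sqrt R$ for at least $m/2$ indices $l\in\{1,\dots,m\}$.

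Take a smooth odd function $b$ with $b(1)=1$, supported in $\{\frac12<|x|<2\}$. The function $b(\cdot/x_l)$ has CM norm $O(x_l^{-\nu})$ for $D$ and vanishes at every $x_i$ with $i\neq l$. Hence the conditional variance of $Y_l(D)$, given the other $Y_i(D)$, is at least $c$. Write $\Phi(y)=\mathbb P(|\mathcal N(0,1)|\le y)$. Successive conditioning gives, for every index set $I$,

$$\mathbb P\big(|Y_l(D)|\le y\text{ for }l\in I\big)\le\Phi(Cy)^{|I|}. \tag{B.3}$$

Condition on $N$ and apply Theorem A.1 with $G_j=D_j$ and $L=\{w:w\le g\}$. To justify this, apply it on finite subsets of $[0,1]$ increasing to a dense set, and use continuity. We have

$$q_d(r)=\mathbb Ep_d(L),\qquad L\cap(-dL)=\{-dg\le w\le g\},\qquad p_2(\sqrt{2/d}\,L)=\mathbb P\big(|D|\le\sqrt{2/d}\,g\mid N\big).$$

Together with (B.3), the two inequalities of Theorem A.1 give

$$q_{d+1}(r)\le e^{-cRm}+q_d(r)\,\Phi(Cd\sqrt R)^{m/2},\qquad q_{d+1}(r)\le e^{-cRm}+\Phi\big(C\sqrt{R/d}\big)^{md/4}.$$

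In the first bound, choose $R$ with $cR>\theta_\nu(d)\log2$. Since $\Phi<1$, this gives $\theta_\nu(d+1)>\theta_\nu(d)$. In the second, choose $R=R_0d$ to obtain $\theta_\nu(d+1)\ge cd$. ∎

### Proof of Lemma 2.4

**Step 1: the conditional mean.** Let $Q$ be a centered Gaussian measure equivalent to the law of $U$, and suppose that $Q(A_r)\ge r^C$ for small $r$. Give $\mathbb H$ the CM inner product of $Q$, and let $\hat g$ denote the measurable linear functional associated with $g\in\mathbb H$. Let $W\sim Q(\cdot\mid A_r)$ and $b_r=\mathbb EW$. We claim that

$$b_r/\sqrt n\longrightarrow0\quad\text{weakly in }\mathbb H. \tag{B.4}$$

Jensen's inequality gives $\exp(\mathbb E\hat g(W))\le e^{\|g\|^2/2}/Q(A_r)$. Optimizing over multiples of $g$ shows that $b_r\in\mathbb H$ and $\|b_r\|^2\le-2\log Q(A_r)\lesssim n$.

Let $\phi$ be a weak limit of $b_r/\sqrt n$ along a sequence $r\to0$. The embedding $\mathbb H\subset\mathcal X$ is compact, so the convergence is uniform and $\phi\le0$. By (G3), along this sequence,

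$$\|W/\sqrt n-\phi\|_\infty\to0,\qquad \hat g(W)/\sqrt n\to\langle g,\phi\rangle\qquad\text{in probability}. \tag{B.5}$$

Suppose that $g\in\mathbb H$ is nonnegative near $v$ and that $g>\phi$ on $B_1\setminus\{v\}$. By (B.5), $W-\sqrt n\,g\in A_r$ with probability tending to one. So there are sets $G_r\subset A_r$ with $Q(G_r)\ge Q(A_r)/2$ and $G_r-\sqrt n\,g\subset A_r$, on which $\hat g=\sqrt n(\langle g,\phi\rangle+o(1))$. The Cameron–Martin formula gives

$$Q(A_r)\ge\int_{G_r}e^{\sqrt n\,\hat g-n\|g\|^2/2}\,dQ\ge\tfrac12Q(A_r)\,e^{n(\langle g,\phi\rangle-\|g\|^2/2+o(1))}.$$

Therefore

$$\langle g,\phi\rangle\le\tfrac12\|g\|^2. \tag{B.6}$$

Let $\mathcal G$ be the convex set of those $g\in\mathbb H$ that vanish near $v$ and satisfy $g\ge\phi$. Applying (B.6) to $g+\epsilon|x|^2$ and letting $\epsilon\to0$ extends it to $\mathcal G$. It then holds on the norm closure of $\mathcal G$, which equals the weak closure. If $\phi$ belongs to this closure, then (B.6) with $g=\phi$ gives $\phi=0$, proving (B.4).

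The functions $(1-\chi(|\cdot|/\epsilon))\phi$ belong to $\mathcal G$ and converge uniformly to $\phi$. It remains to show that they are bounded in $\mathbb H$.

Since $\bar U=d^{-1/2}N$ has standard deviation $Cx^\nu$, we have $|\bar\phi(x)|\lesssim x^\nu$. Since every $\phi_j\le0$, also $|\phi_j|\le d|\bar\phi|$. Let $e\in H^s(\mathbb R)$ be one of the extensions of $\bar\phi$ or $\phi_j-\bar\phi$ in Lemma 2.2. Then $|e(x)|\lesssim|x|^\nu$ on $[-1,1]$.

For $\epsilon\le\frac12$, the functions $e_\epsilon(x)=\epsilon^{-\nu}e(\epsilon x)$ are uniformly bounded on $[-2,2]$ and have the same homogeneous $H^s$ seminorm as $e$. Hence they are bounded in $H^s(-2,2)$, and $\chi e_\epsilon$ is bounded in $H^s(\mathbb R)$. Undoing the scaling preserves the seminorm and decreases the $L^2$ norm. So $\chi(\cdot/\epsilon)e$ is bounded in $H^s(\mathbb R)$, as required.

**Step 2: change of measure.** Let $Q'$ be a centered Gaussian measure equivalent to $Q$. By the Feldman–Hájek theorem, there are an orthonormal basis $(e_i)$ of $\mathbb H$ and numbers $\sigma_i>0$, with $\sum_i(\sigma_i^2-1)^2<\infty$, such that the $\hat e_i$ are independent $\mathcal N(0,\sigma_i^2)$ under $Q'$ and

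$$\frac{dQ}{dQ'}=\prod_iL_i,\qquad L_i=\sigma_i\exp\big(-\tfrac12(1-\sigma_i^{-2})\hat e_i^{\,2}\big).$$

Fix $p>1$. For large $i$,

$$\mathbb E_{Q'}L_i^p=\sigma_i^p\big(1+p(\sigma_i^2-1)\big)^{-1/2}=1+O\big((\sigma_i^2-1)^2\big).$$

Thus $\prod_{i>i_0}L_i\in L^p(Q')$ for some $i_0$. By (B.4) and (G3), $\prod_{i\le i_0}L_i\le e^{o(n)}$ on a subset of $A_r$ carrying half of its $Q$-measure. Hölder's inequality gives

$$Q(A_r)\le e^{o(n)}Q'(A_r)^{1-1/p}.$$

First take $Q$ to be the law of $U$, for which Lemma 2.3 gives $Q(A_r)=q_d(d^{1/(2\nu)}r)=r^{\theta_\nu(d)+o(1)}$. Since $p$ is arbitrary, $Q'(A_r)\ge r^{\theta_\nu(d)+o(1)}$. Now $Q'$ satisfies the hypothesis of Step 1, and exchanging the two measures gives the reverse bound.

**Step 3: the field on the whole graph.** Let $Q$ be the law of $\Pi u$. The map $\Pi:\mathcal H\to\mathbb H$ is bounded, and Gaussian regression gives $\mathbb E[u\mid\Pi u\in A_r]=\Pi^*b_r$. By (B.4), $\Pi^*b_r/\sqrt n\to0$ weakly in $\mathcal H$, and hence uniformly on $\Gamma$. Applying (G3) to $u$ yields

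$$\mathbb E\big[\|u\|_\infty\mid\Pi u\in A_r\big]\le\|\Pi^*b_r\|_\infty+\mathbb E\|u\|_\infty=o(\sqrt n).\qquad∎$$
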